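\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\BSC}{BSC}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wcl}{W^{\mathrm{cl}}}

\usepackage{hyperref}

\title{Sharp decoding thresholds on classical--quantum channels\\ from erasure capacity}
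\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
A trace inequality is applied to channels with binary input and
finite-dimensional quantum output. It is shown that on such a channel every
code has at most the conditional entropy, and at most twice the error
probability, that it has on an explicit classical channel. Combined with a
recent classical theorem of Hassani, Kudekar, Mondelli and Urbanke, this yields
two entropy inequalities for linear codes on symmetric quantum-output channels.
They determine exactly the rates at which a linear code that achieves capacity
on the binary erasure channel must have asymptotically optimal conditional
entropy on a given symmetric channel.
\end{abstract}

Two entropy inequalities transfer the performance of a code from the erasure
channel $\BEC(\eta)$ to the symmetric channel $\BSC(\eps)$. The first is due to
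Samorodnitsky~\cite{Sam16}. It applies when $\eta\le 4\eps(1-\eps)$, and
H\k{a}z{\l}a~\cite{Haz22} used it to obtain optimal list sizes above capacity.
The second was proved for linear codes by Hassani, Kudekar, Mondelli and
Urbanke~\cite{HKMU26}, improving on~\cite{HSS21}. It applies when
$\eta\ge 2\sqrt{\eps(1-\eps)}$ and gives decoding below capacity. We show that,
for linear codes, both are instances of one inequality that is valid for all
symmetric channels with quantum output.

A \emph{channel} $W$ is a pair of density matrices $\rho_0,\rho_1$ on a
finite-dimensional space, where $\rho_b$ is the output on input $b$. It is
\emph{symmetric} if $\rho_1=U\rho_0U$ for a unitary $U$ with $U^2=I$. Classical
channels correspond to diagonal matrices. Put $\sigma:=(\rho_0+\rho_1)/2$ and
\begin{align*}
    \chi(W):=H(\sigma)-\frac{H(\rho_0)+H(\rho_1)}{2}\;,\qquad
    Z(W):=\Tr\rho_0^{1/2}\rho_1^{1/2}\;,\qquad
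    M(W):=\Tr\rho_0\sigma^{-1/2}\rho_1\sigma^{-1/2}\;,
\end{align*}
where $H$ is the von Neumann entropy. For a symmetric channel, $\chi(W)$ is the
capacity, $Z(W)$ is the quantum Chernoff coefficient, and $M(W)$ is twice the
error probability of the pretty good measurement. We write $Y_W$ for the output
of $n$ independent uses of $W$ on input $X\in\bbF_2^n$, and $\Err(X|Y_W)$ for
the least probability of error in guessing $X$ by a measurement of $Y_W$.

\begin{theorem}\label{thm:entropy}
Let $W$ be a symmetric channel, $X$ be uniform over a linear code
$C\subseteq\bbF_2^n$, and $0\le\eta\le 1$.
\begin{enumerate}[(a)]
\item If $\eta\ge Z(W)$, then
\begin{align*}
    H(X|Y_W)\le H(X|Y_{\BEC(\eta)})
    \qquad\text{and}\qquad
    \Err(X|Y_W)\le 2\Err(X|Y_{\BEC(\eta)})\;.
\end{align*}
\item If $\eta\le M(W)$, then
\begin{align*}
    H(X|Y_W)\le\big(1-\chi(W)-\eta\big)n+H(X|Y_{\BEC(\eta)})\;.
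\end{align*}
\end{enumerate}
\end{theorem}

Part~(b) is part~(a) applied to the dual code and the dual channel. For
$\BSC(\eps)$ we have $Z=2\sqrt{\eps(1-\eps)}$ and $M=4\eps(1-\eps)$, so the
entropy bounds become the inequality of~\cite{HKMU26} and the linear case of
Theorem~1 in~\cite{Haz22}. For two pure states with overlap $\theta$ we have
$Z=\theta^2$ and $M=1-\sqrt{1-\theta^2}$. In that case the entropy bounds can
also be deduced from the two classical ones through the duality of
Renes~\cite{Ren18}. General mixed states need a new argument. In particular,
it is not enough to measure each output and apply~\cite{HKMU26}: the smallest
Bhattacharyya parameter of a measured channel is the fidelity
$\|\rho_0^{1/2}\rho_1^{1/2}\|_1$~\cite{FC95}, which can be as large as
$\sqrt{Z(W)}$.

Our main application concerns codes that achieve capacity on the BEC. A family
$\{C_n\}$ of linear codes with growing blocklengths $n$ has rate $R$ if
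$(\dim C_n)/n\to R$. As in~\cite{Haz22}, it \emph{achieves capacity on the BEC}
if $H(X|Y_{\BEC(\eta_n)})=o(n)$ for some sequence $\eta_n\to 1-R$, with $X$
uniform over $C_n$. For quantum outputs, the role of the list size is played by
the following quantity.

\begin{definition}[Decoding with advice]
A \emph{decoder with $\ell$ bits of advice} consists of a map
$a:C\to\bbF_2^\ell$ and, for each value of $a$, a measurement of $Y_W$ with
outcomes in $C$. It errs if the measurement indexed by $a(X)$ does not
return~$X$.
\end{definition}

On a classical channel one can try all values of the advice and obtain a list
decoder with list size $2^\ell$. On any symmetric channel, every family of
rate $R$ has $H(X|Y_W)\ge rn-o(n)$, where
\begin{align*}
    r:=\max\big(0,R-\chi(W)\big)\;.
\end{align*}
By Fano's inequality, vanishing error therefore requires $rn-o(n)$ bits of
advice. We determine when achieving capacity on the BEC is enough to meet these
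bounds.

\begin{theorem}\label{thm:thresholds}
Let $W$ be a symmetric channel and $0<R<1$.
\begin{enumerate}[(a)]
\item Suppose that $R\le 1-Z(W)$ or $R\ge 1-M(W)$. Then, every family of linear
codes of rate $R$ that achieves capacity on the BEC has $H(X|Y_W)=rn+o(n)$, and
it has decoders with $rn+o(n)$ bits of advice and vanishing error probability.
\item Suppose that $1-Z(W)<R<1-M(W)$. Then, there exist $\gamma>0$ and a family
of linear codes of rate $R$ that achieves capacity on the BEC, has
$H(X|Y_W)\ge(r+\gamma)n-o(n)$, and needs at least $(r+\gamma)n-o(n)$ bits of
advice for vanishing error probability.
\end{enumerate}
\end{theorem}

Part~(a) covers all doubly transitive linear codes of constant
rate~\cite{KKM17}. If the block error on $\BEC(\eta)$ vanishes for every
$\eta<1-R$, as it does for Reed--Muller codes and extended primitive
narrow-sense BCH codes~\cite{KKM17}, then Theorem~\ref{thm:entropy}(a) shows
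that no advice is needed for $R<1-Z(W)$. Nothing is claimed about the
complexity of the measurements.

The new ingredient behind these results requires neither linearity nor
symmetry. Let $\rho_0=\sum_\alpha\alpha P_\alpha$ and
$\rho_1=\sum_\beta\beta Q_\beta$ be the spectral decompositions, including zero
eigenvalues. Define a classical channel $\Wcl$, whose outputs are pairs of
eigenvalues, by
\begin{align}\label{eq:classical}
    \Wcl(\alpha,\beta\,|\,0):=\alpha\Tr P_\alpha Q_\beta\;,\qquad
    \Wcl(\alpha,\beta\,|\,1):=\beta\Tr P_\alpha Q_\beta\;.
\end{align}

\begin{theorem}\label{thm:classical}
For every channel $W$ and every random variable $X\in\bbF_2^n$,
\begin{align*}
    H(X|Y_W)\le H(X|Y_{\Wcl})
    \qquad\text{and}\qquad
    \Err(X|Y_W)\le 2\Err(X|Y_{\Wcl})\;.
\end{align*}
\end{theorem}

The two distributions in~\eqref{eq:classical} were introduced by Nussbaum and
Szko{\l}a~\cite{NS09} to bound from \emph{below} the error in distinguishing two
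states. Their bound has the correct exponent by~\cite{ACM07}.
Theorem~\ref{thm:classical} gives an upper bound that holds for all codes,
whatever their number of codewords, even though $\Wcl$ in general cannot be
obtained by measuring the output of $W$. For example, together with~\cite{AS23}
it shows that Reed--Muller codes have vanishing block error on a symmetric
channel $W$ at every rate below $\chi(\Wcl)$. For single bits of these codes,
Mandal and Pfister~\cite{MP25} reach all rates below $\chi(W)$.

\section{Preliminaries}

Logarithms are in base two, and negative powers of a matrix are taken on its
support. For any positive semidefinite $A$ we let $H(A):=-\Tr A\log A$. For
$x\in\bbF_2^n$ we write $\rho_x:=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$ and
$U^x:=U^{x_1}\otimes\cdots\otimes U^{x_n}$. If $X$ has distribution $\mu$, then
\begin{align}\label{eq:conditional}
    H(X|Y_W)=\sum_x H\big(\mu(x)\rho_x\big)-H\Big(\sum_x\mu(x)\rho_x\Big)\;.
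\end{align}
We use standard properties of quantum entropies, for which see~\cite{Tom16}.

\begin{definition}[Conditional R\'enyi entropy]
For $q>0$ with $q\ne 1$, let
\begin{align*}
    H_q(X|Y_W):=\frac{q}{1-q}\log\Tr\Big(\sum_x\mu(x)^q\rho_x^q\Big)^{1/q}\;,
\end{align*}
and let $H_1(X|Y_W):=H(X|Y_W)$. On classical channels this is Arimoto's
conditional entropy.
\end{definition}

When $X$ is uniform over a linear code $C$ and $W$ is symmetric, we abbreviate
$H_C(W):=H(X|Y_W)$. With $\rho_C:=|C|^{-1}\sum_{x\in C}\rho_x$,
equation~\eqref{eq:conditional} becomes
\begin{align}\label{eq:code-entropy}
    H_C(W)=\dim C+nH(\rho_0)-H(\rho_C)\;.
\end{align}

\begin{fact}\label{fac:subcode}
If $W$ is symmetric and $C'\subseteq C$ are linear codes, then
\begin{align*}
    H_{C'}(W)\le H_C(W)\le H_{C'}(W)+\dim C-\dim C'\;.
\end{align*}
\end{fact}

\begin{proof}
Let $X$ be uniform over $C$ and $K:=X+C'$. Then
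$H_C(W)=H(K|Y_W)+H(X|K,Y_W)$. The first term lies between $0$ and
$\dim C-\dim C'$. The second equals $H_{C'}(W)$, because shifting the input by
$x$ conjugates the output by $U^x$.
\end{proof}

For $J\subseteq[n]$, let $C_J$ be the subcode of words supported inside $J$. We
write $J\sim\eta$ for a random set that contains each coordinate independently
with probability $\eta$. Thus, $H_C(\BEC(\eta))=\EE_{J\sim\eta}\dim C_J$.

\begin{fact}\label{fac:erasure}
The function $\eta\mapsto H_C(\BEC(\eta))$ is nondecreasing and $n$-Lipschitz,
and
\begin{align}\label{eq:erasure-dual}
    H_{C^\perp}(\BEC(1-\eta))=(1-\eta)n-\dim C+H_C(\BEC(\eta))\;.
\end{align}
\end{fact}

\begin{proof}
Adding a coordinate to $J$ raises $\dim C_J$ by zero or one, which gives the
first two statements. The restriction of $C$ to the complement $\bar J$ has
dimension $\dim C-\dim C_J$, and its dual is $(C^\perp)_{\bar J}$. Hence
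$\dim(C^\perp)_{\bar J}=|\bar J|-\dim C+\dim C_J$. Now average over $J\sim\eta$.
\end{proof}

In particular, a linear family of rate $R$ achieves capacity on the BEC if and
only if $H_{C_n}(\BEC(1-R))=o(n)$. The classical result that we rely on is the
following.

\begin{theorem}[Theorem~1 and inequalities~(1) in~\cite{HKMU26}]\label{thm:hkmu}
Let $V$ be a classical binary-input channel whose two output distributions are
exchanged by an involution of the outputs, and let
$z:=\sum_y\sqrt{V(y|0)V(y|1)}$. If $X$ is uniform over a binary linear code,
then $H_q(X|Y_V)\le H_q(X|Y_{\BEC(z)})$ for every $q\ge 1/2$, and
$\Err(X|Y_V)\le\Err(X|Y_{\BEC(z)})$.
\end{theorem}

\section{A trace inequality}

Call a continuous function $f:[0,\infty)\to\bbR$ \emph{admissible} if it is
continuously differentiable on $(0,\infty)$ and $f'$ is operator monotone there,
that is, $0<A\le B$ implies $f'(A)\le f'(B)$. The functions $\log t$, $t^s$ and
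$-t^{-s}$ are operator monotone for $0<s\le 1$ (see~\cite[Chapter~V]{Bha97}).
Therefore, the following are admissible:
\begin{align}\label{eq:admissible}
    t\log t\;,\qquad t^p\quad(1<p\le 2)\;,\qquad -t^p\quad(0<p<1)\;.
\end{align}

\begin{lemma}\label{lem:trace}
Let $A=\sum_\alpha\alpha P_\alpha$ and $B=\sum_\beta\beta Q_\beta$ be spectral
decompositions of positive semidefinite matrices on one space, with
$\sum_\alpha P_\alpha=\sum_\beta Q_\beta=I$. Let $S,T$ be positive semidefinite
matrices on another space. Then, for every admissible $f$,
\begin{align}\label{eq:trace}
    \Tr f(A\otimes S+B\otimes T)\le
    \sum_{\alpha,\beta}\Tr(P_\alpha Q_\beta)\,\Tr f(\alpha S+\beta T)\;.
\end{align}
\end{lemma}

For scalar $S,T$ and exponential $f$, the expression~\eqref{eq:trace} is the
Golden--Thompson inequality. What matters to us is that $S$ and $T$ are
arbitrary and stay intact on the right-hand side, so that the lemma can be
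iterated.

\begin{proof}
By continuity, it suffices to treat $t\mapsto f(t+\delta)$ for each $\delta>0$.
So we may assume that $f$ is continuously differentiable, with operator
monotone derivative, on an open interval containing $[0,\infty)$.

For $s\ge 0$, let $A_s:=\sum_\alpha\min(\alpha,s)P_\alpha$ and
$P_{>s}:=\sum_{\alpha>s}P_\alpha$. Define
\begin{align*}
    g(s):=\Tr f(A_s\otimes S+B\otimes T)\;,\qquad
    G(s):=\sum_{\alpha,\beta}\Tr(P_\alpha Q_\beta)\,
    \Tr f\big(\min(\alpha,s)S+\beta T\big)\;.
\end{align*}
Both functions are continuous, and for $s\ge\|A\|$ they are the two sides
of~\eqref{eq:trace}. They agree at $s=0$, where each equals
$\sum_\beta\Tr(Q_\beta)\Tr f(\beta T)$.

Suppose that $s>0$ is not an eigenvalue of $A$. Then $\frac{d}{ds}A_s=P_{>s}$.
Moreover, $A_s\otimes S\le sI\otimes S$ and $P_{>s}\otimes S\ge 0$. By the
operator monotonicity of $f'$,
\begin{align*}
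    g'(s)&=\Tr\big[(P_{>s}\otimes S)\,f'(A_s\otimes S+B\otimes T)\big]\\
    &\le\Tr\big[(P_{>s}\otimes S)\,f'(sI\otimes S+B\otimes T)\big]
    =\sum_\beta\Tr(P_{>s}Q_\beta)\,\Tr\big[Sf'(sS+\beta T)\big]=G'(s)\;,
\end{align*}
where we used $sI\otimes S+B\otimes T=\sum_\beta Q_\beta\otimes(sS+\beta T)$.
This holds for all but finitely many $s$, so $g\le G$ everywhere.
\end{proof}

\section{Entropic interpretation of the inequality}

In this section we prove Theorem~\ref{thm:classical}, along with its version for
R\'enyi entropies. An output of $n$ uses of $\Wcl$ is a sequence
$y=(\alpha_i,\beta_i)_{i=1}^n$. For such $y$ and for $x\in\bbF_2^n$, let
\begin{align*}
    c(y):=\prod_{i=1}^n\Tr P_{\alpha_i}Q_{\beta_i}\;,\qquad
    y_x:=\prod_{i:x_i=0}\alpha_i\prod_{i:x_i=1}\beta_i\;.
\end{align*}
Both are nonnegative, and $\Pr[Y_{\Wcl}=y\mid X=x]=c(y)y_x$.

\begin{claim}\label{cl:tensor}
For every admissible $f$, every $q>0$ and every $w:\bbF_2^n\to\bbR_{\ge 0}$,
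\begin{align*}
    \Tr f\Big(\sum_x w(x)\rho_x^q\Big)\le
    \sum_y c(y)\,f\Big(\sum_x w(x)y_x^q\Big)\;.
\end{align*}
\end{claim}

\begin{proof}
We use induction on $n$, the case $n=0$ being an identity. Write
$\sum_x w(x)\rho_x^q=\rho_0^q\otimes S+\rho_1^q\otimes T$, where
$S:=\sum_{x'}w(0,x')\rho_{x'}^q$ and $T:=\sum_{x'}w(1,x')\rho_{x'}^q$, with
$x'\in\bbF_2^{n-1}$. By Lemma~\ref{lem:trace}, the left-hand side is at most
\begin{align*}
    \sum_{\alpha,\beta}\Tr(P_\alpha Q_\beta)\,
    \Tr f\Big(\sum_{x'}\big(\alpha^q w(0,x')+\beta^q w(1,x')\big)\rho_{x'}^q\Big)\;.
\end{align*}
The new weights are nonnegative, so the induction hypothesis applies to each
term.
\end{proof}

\begin{corollary}\label{cor:entropy}
For every channel $W$, every random variable $X\in\bbF_2^n$ and every
$1/2\le q<\infty$, we have $H_q(X|Y_W)\le H_q(X|Y_{\Wcl})$.
\end{corollary}

\begin{proof}
First, let $q=1$ and $f(t)=t\log t$. Since
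$\sum_\beta\Tr P_\alpha Q_\beta=\Tr P_\alpha$ and
$\sum_\alpha\Tr P_\alpha Q_\beta=\Tr Q_\beta$, for each single $x$ we have the
equality $\Tr f(\mu(x)\rho_x)=\sum_y c(y)f(\mu(x)y_x)$. Combining it
with~\eqref{eq:conditional} and Claim~\ref{cl:tensor},
\begin{align*}
    H(X|Y_W)&\le\sum_y c(y)\Big[f\Big(\sum_x\mu(x)y_x\Big)
    -\sum_x f\big(\mu(x)y_x\big)\Big]\\
    &=\sum_{x,y}\mu(x)c(y)y_x\log\frac{\sum_{x'}\mu(x')y_{x'}}{\mu(x)y_x}
    =H(X|Y_{\Wcl})\;.
\end{align*}
For $1/2\le q<1$, Claim~\ref{cl:tensor} with $w=\mu^q$ and $f(t)=t^{1/q}$ gives
\begin{align}\label{eq:renyi}
    \Tr\Big(\sum_x\mu(x)^q\rho_x^q\Big)^{1/q}\le
    \sum_y\Big(\sum_x\big(\mu(x)c(y)y_x\big)^q\Big)^{1/q}\;.
\end{align}
For $q>1$ we take $f(t)=-t^{1/q}$ and obtain the reverse of~\eqref{eq:renyi}.
Both choices are admissible by~\eqref{eq:admissible}. It remains to take
logarithms and multiply by $q/(1-q)$.
\end{proof}

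\begin{corollary}\label{cor:error}
For every channel $W$ and every random variable $X\in\bbF_2^n$,
\begin{align*}
    1-\Err(X|Y_W)\ge\big(1-\Err(X|Y_{\Wcl})\big)^2\;.
\end{align*}
\end{corollary}

\begin{proof}
Let $A_x:=\mu(x)\rho_x$ and $T:=\sum_x A_x^2$. The reverse of~\eqref{eq:renyi}
for $q=2$ shows that
\begin{align*}
    \Tr T^{1/2}\ge\sum_y\max_x\mu(x)c(y)y_x=1-\Err(X|Y_{\Wcl})\;.
\end{align*}
The remaining step is a known estimate~\cite{Tys09}. The matrices
$N_x:=T^{-1/2}A_x^2T^{-1/2}$ form a measurement on the support of $T$, which
succeeds with probability $\sum_x\Tr A_xN_x$. By Cauchy--Schwarz,
\begin{align*}
    \Tr T^{1/2}=\sum_x\Tr\big[A_x^{1/2}\cdot A_xT^{-1/2}A_x^{1/2}\big]
    \le\Big(\sum_x\Tr A_x\Big)^{1/2}\Big(\sum_x\Tr A_xN_x\Big)^{1/2}\;,
\end{align*}
and $\sum_x\Tr A_x=1$.
\end{proof}

Since $(1-p)^2\ge 1-2p$, the two corollaries imply Theorem~\ref{thm:classical}.

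\section{Proof of Theorem~\ref{thm:entropy}}

From now on $W$ is symmetric. Write $\rho:=\rho_0$, and let
$F_v:=(I+(-1)^vU)/2$ for $v\in\bbF_2$ be the eigenprojections of $U$. Put
$\omega_v:=\rho^{1/2}F_v\rho^{1/2}$, so that $\omega_0+\omega_1=\rho$. The
\emph{dual channel} $W^\perp$ outputs $\omega_0\oplus\omega_1$ on input $0$ and
$\omega_1\oplus\omega_0$ on input $1$. It is symmetric under the exchange of the
two blocks. The next two claims are forms of the duality relations of
Renes~\cite{Ren18}, and we include their proofs for completeness.

\begin{claim}\label{cl:duality}
For every linear code $C\subseteq\bbF_2^n$, we have
$H_C(W)=\dim C-\chi(W)n+H_{C^\perp}(W^\perp)$.
\end{claim}

\begin{proof}
For $v\in\bbF_2^n$, let $F_v$ and $\omega_v$ denote the corresponding tensor
products. For a coset $K$ of $C^\perp$, let $F_K:=\sum_{v\in K}F_v$ and
$\omega_K:=\sum_{v\in K}\omega_v$. Since $U^x=\sum_v(-1)^{x\cdot v}F_v$,
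\begin{align*}
    \rho_C=\frac{1}{|C|}\sum_{x\in C}U^x\rho^{\otimes n}U^x
    =\sum_{v+v'\in C^\perp}F_v\rho^{\otimes n}F_{v'}
    =\sum_K F_K\rho^{\otimes n}F_K\;.
\end{align*}
The projections $F_K$ are mutually orthogonal, and $F_K\rho^{\otimes n}F_K$ has
the same nonzero eigenvalues as
$(\rho^{\otimes n})^{1/2}F_K(\rho^{\otimes n})^{1/2}=\omega_K$. Therefore,
$H(\rho_C)=\sum_K H(\omega_K)$. The case $n=1$, $C=\bbF_2$ reads
$H(\sigma)=H(\omega_0)+H(\omega_1)$, so each output of $W^\perp$ has entropy
$H(\sigma)$.

On input $x\in\bbF_2^n$, the channel $W^\perp$ outputs
$\bigoplus_u\omega_{u+x}$. The average over $x\in C^\perp$ is
$\bigoplus_u|C^\perp|^{-1}\omega_{u+C^\perp}$, in which every coset appears
$|C^\perp|$ times. The entropy of this average is
$\dim C^\perp+\sum_K H(\omega_K)$. By~\eqref{eq:code-entropy} for $W^\perp$,
\begin{align}\label{eq:deficit}
    H_{C^\perp}(W^\perp)=nH(\sigma)-H(\rho_C)\;.
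\end{align}
The claim follows from~\eqref{eq:code-entropy} for $W$ and
$\chi(W)=H(\sigma)-H(\rho)$.
\end{proof}

\begin{claim}\label{cl:parameters}
$Z(W^\perp)=1-M(W)$.
\end{claim}

\begin{proof}
Let $\sigma_v:=F_v\rho F_v$ and $\Delta:=F_0\rho F_1+F_1\rho F_0$. Then
$\rho_0=\sigma+\Delta$, $\rho_1=\sigma-\Delta$ and
$\sigma^{-1/2}=\sigma_0^{-1/2}+\sigma_1^{-1/2}$. Hence,
\begin{align*}
    1-M(W)=\Tr\Delta\sigma^{-1/2}\Delta\sigma^{-1/2}
    =2\Tr\rho\,\sigma_0^{-1/2}\rho\,\sigma_1^{-1/2}\;.
\end{align*}
By the singular value decomposition, every matrix $L$ satisfies
$(LL^*)^{1/2}=L(L^*L)^{-1/2}L^*$. Taking $L=\rho^{1/2}F_v$ gives
$\omega_v^{1/2}=\rho^{1/2}\sigma_v^{-1/2}\rho^{1/2}$. So the right-hand side
equals $2\Tr\omega_0^{1/2}\omega_1^{1/2}=Z(W^\perp)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
(a) Since $Q_\beta=UP_\beta U$, we have
$\Tr P_\alpha Q_\beta=\Tr P_\beta Q_\alpha$. Therefore, the involution
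$(\alpha,\beta)\mapsto(\beta,\alpha)$ exchanges the two output distributions of
$\Wcl$. The Bhattacharyya parameter of $\Wcl$ is
\begin{align*}
    \sum_{\alpha,\beta}\sqrt{\alpha\beta}\,\Tr P_\alpha Q_\beta=Z(W)\;.
\end{align*}
For $\eta=Z(W)$, both bounds now follow from Theorems~\ref{thm:classical}
and~\ref{thm:hkmu}. A larger $\eta$ can only increase their right-hand sides.

(b) By Claim~\ref{cl:parameters}, $1-\eta\ge Z(W^\perp)$. We use in turn
Claim~\ref{cl:duality}, part~(a) for $C^\perp$ and $W^\perp$,
and~\eqref{eq:erasure-dual}:
\[
    H_C(W)\le\dim C-\chi(W)n+H_{C^\perp}(\BEC(1-\eta))
    =\big(1-\chi(W)-\eta\big)n+H_C(\BEC(\eta))\;.\qedhere
\]
\end{proof}

\begin{remark}
By Corollary~\ref{cor:entropy}, the entropy bound in part~(a) holds for every
R\'enyi order $1/2\le q<\infty$. Part~(b) can be read as a secrecy statement.
Let $X$ be uniform over all of $\bbF_2^n$ and let the secret be $K:=X+C$. The
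right-hand sides of~\eqref{eq:deficit} and~\eqref{eq:erasure-dual} are the
information about $K$ leaked through $W$ and through $\BEC(\eta)$. Thus,
$I(K;Y_W)\le I(K;Y_{\BEC(\eta)})$ for $\eta\le M(W)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:thresholds}}

Theorem~\ref{thm:entropy} for the two linear codes of length one gives
\begin{align}\label{eq:order}
    1-Z(W)\le\chi(W)\le 1-M(W)\;.
\end{align}
Recall that $r=\max(0,R-\chi(W))$. The conditional entropy of a classical
variable is nonnegative, so Claim~\ref{cl:duality} confirms that
$H_{C_n}(W)\ge rn-o(n)$ for every linear family of rate $R$.

\begin{claim}\label{cl:optimal}
Under the assumptions of Theorem~\ref{thm:thresholds}(a), $H_{C_n}(W)=rn+o(n)$.
\end{claim}

\begin{proof}
Take $\eta=1-R$, so that $H_{C_n}(\BEC(\eta))=o(n)$. If $R\le 1-Z(W)$, then
$r=0$ by~\eqref{eq:order}, and the upper bound follows from
Theorem~\ref{thm:entropy}(a). If $R\ge 1-M(W)$, then $r=R-\chi(W)$, and it
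follows from Theorem~\ref{thm:entropy}(b).
\end{proof}

Part~(a) is completed by the next lemma. Its first half adapts an entropy
argument from~\cite{Haz22} to the eigenvalues of the output state, and its
second half is a standard random hashing argument.

\begin{lemma}\label{lem:advice}
A family of linear codes of rate $R$ with $H_{C_n}(W)=rn+o(n)$ has decoders
with $rn+o(n)$ bits of advice and vanishing error probability.
\end{lemma}

\begin{proof}
Write $C:=C_n$ and $t:=H(\rho)+R-r=\min\big(H(\rho)+R,\,H(\sigma)\big)$.
By~\eqref{eq:code-entropy}, $H(\rho_C)=tn+o(n)$.

For a density matrix $\tau$, let $\Pi(\tau)$ be the spectral projection of
$\tau^{\otimes n}$ onto eigenvalues at least $2^{-nH(\tau)-n^{3/4}}$. Its rank
is at most $2^{nH(\tau)+n^{3/4}}$, and
$\Tr\tau^{\otimes n}\Pi(\tau)=1-o(1)$ by Chebyshev's inequality. Let
$\Pi_x:=U^x\Pi(\rho)U^x$, so that $\Tr\rho_x\Pi_x=1-o(1)$ uniformly in $x$.

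The state $\rho_C$ has weight $1-o(1)$ on each of two subspaces. One is the span
of the ranges of $\Pi_x$ for $x\in C$. The other is the range of $\Pi(\sigma)$.
Indeed, $\Pi(\sigma)$ commutes with every $U^x$, so $\Tr\rho_x\Pi(\sigma)$ does
not depend on $x\in\bbF_2^n$ and equals its average
$\Tr\sigma^{\otimes n}\Pi(\sigma)$. The smaller of these subspaces has dimension
$N\le 2^{tn+o(n)}$. Consequently, the $N$ largest eigenvalues of $\rho_C$ sum to
$1-o(1)$.

Fix $\delta>0$. Call an eigenvalue of $\rho_C$ \emph{heavy} if it exceeds
$2^{-(t-\delta)n}$, and let $p$ be the sum of the heavy eigenvalues. Split the
eigenvalues into three groups: the heavy ones, the others among the $N$
largest, and the rest. The groups have at most $2^{(t-\delta)n}$, $N$ and
$2^{O(n)}$ members, and their weights are $p$, at most $1-p$, and $o(1)$. By the
chain rule,
\begin{align*}
    H(\rho_C)\le\log 3+p(t-\delta)n+(1-p)\log N+o(n)\le tn-p\delta n+o(n)\;.
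\end{align*}
Hence $p=o(1)$. In other words, the projection $\Pi$ onto the eigenvalues that
are not heavy satisfies
\begin{align*}
    \Tr\rho_C\Pi=1-o(1)\;,\qquad\Pi\rho_C\Pi\le 2^{-(t-\delta)n}I\;.
\end{align*}

Let $S_x:=\Pi\,\Pi_x\Pi$. The triangle inequality for the Hilbert--Schmidt norm
gives
\begin{align*}
    (\Tr\rho_xS_x)^{1/2}=\|\Pi_x\Pi\rho_x^{1/2}\|_2
    \ge(\Tr\rho_x\Pi_x)^{1/2}-\big(\Tr\rho_x(I-\Pi)\big)^{1/2}\;,
\end{align*}
and so $\EE_{x\in C}\Tr\rho_xS_x=1-o(1)$. Furthermore,
\begin{align*}
    \sum_{x\in C}\Tr\rho_CS_x\le|C|\cdot 2^{-(t-\delta)n}\cdot
    2^{nH(\rho)+n^{3/4}}=2^{(r+\delta)n+o(n)}\;.
\end{align*}

Take $\ell:=\lceil(r+2\delta)n\rceil$ and a uniformly random linear map
$a:C\to\bbF_2^\ell$. Given advice $b$, let $T_b:=\sum_{x:a(x)=b}S_x$ and measure
with the operators $T_b^{-1/2}S_xT_b^{-1/2}$ for $a(x)=b$, completed arbitrarily
outside the support of $T_b$. Lemma~2 in~\cite{HN03} states that, for
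$0\le S\le I$ and $T\ge 0$,
\begin{align*}
    I-(S+T)^{-1/2}S(S+T)^{-1/2}\le 2(I-S)+4T\;.
\end{align*}
We apply it with $S=S_x$ and $T=T_{a(x)}-S_x$. Two distinct codewords receive
the same advice with probability $2^{-\ell}$, so the error probability averaged
over $a$ is at most
\begin{align*}
    2\Big(1-\EE_{x\in C}\Tr\rho_xS_x\Big)
    +4\cdot 2^{-\ell}\sum_{x'\in C}\Tr\rho_CS_{x'}=o(1)\;.
\end{align*}
Some fixed map $a$ does at least as well. This holds for every fixed $\delta>0$,
and therefore also for a sequence $\delta_n$ that tends to zero slowly enough.
\end{proof}

For part~(b) we use the construction from~\cite[Section~3.2]{HKMU26}, with the
quantum Chernoff bound in place of the classical one.

\begin{lemma}\label{lem:bad}
Let $V$ be a symmetric channel and $0<\eta<Z(V)$. Then, there exist $\gamma>0$
and a family of linear codes $\{C_n\}$ of rate $1-\eta$ such that
$H_{C_n}(\BEC(\eta))=o(n)$ and $H_{C_n}(V)\ge\gamma n-1$.
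\end{lemma}

\begin{proof}
Let $\tau_0,\tau_1$ be the outputs of $V$. Let $h_d$ and $p_d$ be the
conditional entropy and the optimal error probability of the repetition code of
length $d$ on $V$. The conditional entropy is at least the conditional
min-entropy~\cite{Tom16}, so $h_d\ge-\log(1-p_d)\ge p_d$. By~\cite{NS09},
\begin{align*}
    \liminf_{d\to\infty}p_d^{1/d}\ge\inf_{0<s<1}\Tr\tau_0^{1-s}\tau_1^s=Z(V)\;,
\end{align*}
where the equality holds because the function of $s$ is convex and symmetric
about $1/2$. We can therefore fix $d>1/(1-\eta)$ with $h_d>\eta^d$.

Let $n=dm$ and $b:=\lceil\eta^dm\rceil$, and let $D\subseteq\bbF_2^m$ be the
kernel of a uniformly random $b\times m$ matrix. For each $J\subseteq[m]$ we
have $\EE_D|D_J|\le 1+2^{|J|-b}$, so by Jensen's inequality
$\EE_D\dim D_J\le 1+\max(0,|J|-b)$. Averaging over $J\sim\eta^d$, we find a code
$D$ with $H_D(\BEC(\eta^d))=O(\sqrt m)$. Obtain $C'\subseteq\bbF_2^n$ from $D$
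by repeating every bit $d$ times. Then $H_{C'}(\BEC(\eta))=O(\sqrt n)$. On the
other hand, $C'$ has codimension at most $b$ in the direct sum of $m$ repetition
codes. By Fact~\ref{fac:subcode},
\begin{align*}
    H_{C'}(V)\ge mh_d-b\ge\gamma n-1\;,\qquad
    \text{where }\gamma:=(h_d-\eta^d)/d\;.
\end{align*}

Finally, let $k:=\lfloor(1-\eta)n\rfloor\ge m$, and choose $C$ uniformly among
the $k$-dimensional codes that contain $C'$. A word outside $C'$ lies in $C$
with probability at most $2^{k-n}$. Thus $\EE_C|C_J|\le|C'_J|+2^{|J|-\eta n}$
for each $J\subseteq[n]$, and
\begin{align*}
    \EE_C\dim C_J\le 1+\dim C'_J+\max(0,|J|-\eta n)\;.
\end{align*}
Averaging over $J\sim\eta$, we find a code $C$ with
$H_C(\BEC(\eta))=O(\sqrt n)$. By Fact~\ref{fac:subcode} again,
$H_C(V)\ge H_{C'}(V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
Part~(a) is Claim~\ref{cl:optimal} combined with Lemma~\ref{lem:advice}.

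For part~(b), suppose first that $R\le\chi(W)$. Then $r=0$, and
Lemma~\ref{lem:bad} with $V=W$ and $\eta=1-R$ provides the required family.

Suppose now that $R>\chi(W)$. By Claim~\ref{cl:parameters}, $R<Z(W^\perp)$.
Lemma~\ref{lem:bad} with $V=W^\perp$ and $\eta=R$ provides codes $D_n$ of rate
$1-R$ with $H_{D_n}(\BEC(R))=o(n)$ and $H_{D_n}(W^\perp)\ge\gamma n-1$. Their
duals $C_n:=D_n^\perp$ have rate $R$ and achieve capacity on the BEC
by~\eqref{eq:erasure-dual}. By Claim~\ref{cl:duality},
$H_{C_n}(W)\ge(r+\gamma)n-o(n)$.

In both cases, a decoder with $\ell$ bits of advice and error probability $p$
satisfies $H(X|Y_W)\le\ell+H(X|a(X),Y_W)\le\ell+1+pn$, by data processing and
Fano's inequality. This gives the bound on the advice.
\end{proof}

\begin{remark}
Linearity cannot be dropped from Theorem~\ref{thm:entropy}(a), already for the
BSC~\cite{HKMU26}. In contrast, on the BSC part~(b) holds for every random
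variable $X$~\cite{Sam16,Haz22}. We do not know whether the same is true when
$\rho_0$ and $\rho_1$ do not commute.
\end{remark}

\end{document}
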